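# Predicting observables chosen by an entangled analyst

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for predicting adaptively chosen observables assume an analyst who has no access to the environment of the measured system. We study an analyst who holds a purification of the samples and measures it before choosing what to ask. A single query from such an analyst is as hard as full tomography: in dimension $d$, it requires $\Theta(d^2/\epsilon^2)$ samples. If the analyst can measure only $t$ environments jointly, the cost is $\Theta(d\min\{d,\sqrt t\}/\epsilon^2)$. For the occupation of one fermionic mode, joint measurements raise the cost exponentially. Bounded-Frobenius-norm observables remain predictable independently of system size, but the optimal error decays as $N^{-1/4}$ in the number of samples $N$. For $M$ adaptive queries from this class, the sample complexity is $\epsilon^{-4}+\epsilon^{-2}\log M$, up to powers of $\log(1/\epsilon)$.

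## I. Introduction

Shadow tomography and classical shadows predict many expectation values $\operatorname{tr}(O_i\rho)$ from few copies of an unknown state $\rho$ [1, 2]. Huang, Lewis, Huang, and Preskill [3] asked what happens when each observable is chosen after seeing the earlier predictions. They showed that $M$ local or Pauli observables can then require $\Omega(\sqrt M)$ samples, whereas $\tilde O(\epsilon^{-4}\log M)$ samples suffice for observables of bounded Frobenius norm. The Pauli lower bound has since been extended to smaller systems [4], online shadow tomography has been improved [5], and the Frobenius bound has been reduced to $\tilde O(\epsilon^{-3}\log M)$ [6].

In these works, the analyst learns about the samples only through the answers. But a mixed state usually describes part of a larger system. A scientist may examine the other part, in the same experimental runs, before deciding which property to test. This leads to the question we study:

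> *How many samples are needed to predict observables chosen by an analyst who is entangled with the samples?*

Classically, the worst side information is the sample itself, and uniform convergence controls its effect [7]. A quantum state has no preferred sample. By measuring the environment, the analyst selects a decomposition of $\rho^{\otimes N}$, and its members can be entangled across the copies [8]. We show that this freedom is a separate source of false discovery, and we determine its cost. Our main findings are:

1. **One query can be as hard as tomography.** Every mechanism needs $\Omega(d^2/\epsilon^2)$ samples to answer one arbitrary query. Against an analyst who measures the environments one at a time, $O(d/\epsilon^2)$ suffice. We obtain the tight tradeoff between these cases.
2. **The gap can be exponential.** For single-mode observables of $n$ fermionic modes, the two costs are $\Theta(n/\epsilon^2)$ and $\Theta(\log n/\epsilon^2)$.
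3. **Bounded-Frobenius-norm observables remain safe, at a price.** One query costs $\Theta(\epsilon^{-4})$ samples in large dimension, so the improvement in [6] cannot extend to entangled analysts. The same order of samples answers exponentially many adaptive queries.

Learning from correlated sources has been studied in [9, 10]. The target there is a conditional or time-averaged state, whereas ours is the unconditioned state $\rho$. Caro et al. [11] bound generalization error for quantum data in terms of the information a learner extracts. We place no limit on that information.

The closest technical precursors come from tomography. Our attack uses Keyl's measurement [12, 13] and a packing argument as in [14]. Chen, Li, and Liu [15] showed that measuring $t$ copies jointly speeds up tomography by a factor of about $\sqrt t$, in a range of $t$. Here the same factor works for the adversary. Our proofs also need a bound on the information in the steered state, which the analyst knows exactly, and dimension-free tail bounds valid for every $\rho$.

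## II. The Entangled Model

Let $\rho$ be a state on $\mathbb C^d$, where $d\ge2$. We prepare $N$ copies of a purification of $\rho$. The *mechanism* receives the $N$ systems, and the *analyst* receives the $N$ environments. In round $i$, the analyst may measure its registers and then sends a classical description of an observable $O_i$, with $\|O_i\|_\infty\le1$. The mechanism performs any quantum operation and returns an estimate $\hat o_i$.

A mechanism is *$(\epsilon,\delta)$-accurate* if, for every state and every analyst,
$$\Pr\Big[\max_{i\le M}|\hat o_i-\operatorname{tr}(O_i\rho)|\le\epsilon\Big]\ge1-\delta .$$
As in [3], the analyst's strategy may depend on $\rho$.

For one query, we also consider *$t$-copy analysts*. Such an analyst partitions the environments into blocks of size at most $t$ and measures the blocks in turn. Each measurement may depend on the earlier outcomes. The case $t=1$ includes an analyst who knows which pure state was prepared in each run. The case $t=\infty$ is unrestricted.

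For a given class of observables, $N_t$ denotes the least number of samples with which one query can be answered $(\epsilon,1/3)$-accurately against all $t$-copy analysts.

### A. Steering attack on classical shadows

Take $\rho=I/d$ with $d\ge N$, and let the analyst apply Keyl's measurement to the environments. The outcome specifies a subspace whose dimension $\ell$ is at most $5\sqrt N$ with high probability. Conditioned on this outcome, *all $N$ systems lie in that subspace* (Appendices A.2 and B.2). For comparison, $N$ independent random basis states span a subspace of dimension $\Theta(N)$.

Let $\Pi$ be the projector onto the subspace. The analyst queries $O=\Pi/\sqrt\ell$, which has Frobenius norm one. Direct measurement returns $\ell^{-1/2}=\Omega(N^{-1/4})$ on every copy, and the sample mean of classical shadows has the same conditional expectation. The true value is $\sqrt\ell/d=O(N^{-3/4})$.

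A mechanism could defeat this particular attack by recognizing the maximally mixed state. Our lower bounds show that no defense works for all states.

## III. Main Results

Throughout, $\epsilon$ is at most a sufficiently small absolute constant $\epsilon_0$.

### A. Arbitrary and local observables

**Theorem 1 (Arbitrary and local observables).** *For the class of all observables on $\mathbb C^d$ and every $1\le t\le\infty$,*
$$N_t=\Theta\!\left(\frac{d\,\min\{d,\sqrt t\}}{\epsilon^2}\right).$$
*For observables acting on at most $k$ of $n$ qubits, set $\kappa=\log\big(2\binom nk\big)$. Then $N_\infty=\Theta((4^k+\kappa)/\epsilon^2)$, while $N_1=O(2^k\kappa/\epsilon^2)$.*

Tomography in trace distance takes $\Theta(d^2/\epsilon^2)$ samples [13, 14]. Against an unrestricted analyst, keeping the samples in quantum memory until the query arrives therefore saves at most a constant factor.

### B. Pauli and fermionic observables

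Consider $n\ge2$ fermionic modes. For a unit vector $u\in\mathbb C^n$, let $c(u)$ annihilate the orbital $u$. The associated *single-mode observable* is $S_u=2c(u)^\dagger c(u)-I$.

**Theorem 2 (Pauli and fermionic observables).** *For $n$-qubit Pauli observables, $N_t=\Theta(n/\epsilon^2)$ for every $t$. For single-mode fermionic observables,*
$$N_1=\Theta(\log n/\epsilon^2),\qquad N_\infty=\Theta(n/\epsilon^2).$$

Thus single-qubit observables cost $\Theta(\log n/\epsilon^2)$ samples against an unrestricted analyst, while their fermionic counterparts cost exponentially more.

### C. Bounded-Frobenius-norm observables

**Theorem 3 (One query).** *For observables with $\operatorname{tr}(O^2)\le1$ and every $1\le t\le\infty$,*
$$N_t=\Theta\!\left(\epsilon^{-2}\min\{d,\sqrt t,\epsilon^{-2}\}\right).$$

**Theorem 4 (Many queries).** *For every integer $L\ge1$, there is an $(\epsilon,\delta)$-accurate mechanism for $M$ adaptive queries with $\operatorname{tr}(O_i^2)\le1$ that uses*
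$$N=O\!\left(\frac{L^5}{\epsilon^4}+\frac{L^3\log(8ML/\delta)}{\epsilon^{2+2/L}}\right)$$
*samples. It is accurate against unrestricted analysts, and it measures each sample separately before the first query.*

Take $\delta=1/3$ and $d\ge\max\{\epsilon^{-2},\log M\}$. If $M\le\exp(\epsilon^{-\gamma})$ for a fixed $\gamma<2$, a constant $L$ shows that the sample complexity is $\Theta(\epsilon^{-4})$. For general $M$, the choice $L=\lceil\log(1/\epsilon)\rceil$ gives $\epsilon^{-4}+\epsilon^{-2}\log M$ up to powers of $\log(1/\epsilon)$. Both terms are necessary (Appendix D.3).

The slow rate comes from observables of growing rank. For fidelities, the usual rate survives up to a logarithm.

**Theorem 5 (Low rank and other norms).** *For observables of rank at most $R\le d$,*
$$N_1=\Theta(R/\epsilon^2),\qquad \Omega(R^2/\epsilon^2)\le N_\infty\le O\big(R^2\log(R/\epsilon)/\epsilon^2\big).$$
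*More generally, take the unit ball of any unitarily invariant norm. Let $\phi(r)$ be the norm of a rank-$r$ projector, with $\phi(1)=1$. For $N\ge2$ and $r=\min\{d,\lceil\sqrt N\rceil\}$, the optimal error for one query from an unrestricted analyst lies between*
$$\Omega\!\left(\frac{r}{\phi(r)\sqrt N}\right)\quad\text{and}\quad O\!\left(\frac{r\sqrt{\log N}}{\phi(r)\sqrt N}\right).$$

For the Schatten $p$-ball in large dimension, this error is $\tilde\Theta(N^{-1/(2p)})$.

## IV. Proof Ideas

### A. Lower bounds

Every full-rank i.i.d. state is a mixture of highest-weight states, each labelled by a Young diagram and a flag of subspaces. This family does not depend on $\rho$, and the analyst can learn the label by measuring the environment. The label then acts as a classical sample: the analyst knows it, and the mechanism's registers contain nothing else.

Given the label, the analyst draws a decoy state from the posterior distribution and asks the query suited to the decoy. The mechanism cannot distinguish this from an honest query. It can therefore succeed only if the label identifies $\rho$. By comparing the flag with a Gaussian matrix, we bound the information in the label. The fermionic bound uses a different attack, in which the analyst forges copies of another state. Both arguments are in Appendix B.

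### B. Upper bounds for one query

The mechanism measures the queried observable on every copy. Its error is controlled by how far steering can move the average one-copy marginal. We bound the squared Frobenius distance of this marginal from $\rho$ by the expectation of *one fixed operator*. That operator combines a centered swap statistic with the number of rows of the Young diagram. Averaging a fixed operator over the analyst's outcomes removes all dependence on the analyst's measurement. Appendix C gives the details.

### C. Upper bound for many queries

The same operator has exponential tails, so the bound survives conditioning on rare events. We can then take a union bound over short transcripts, as in [16]. To keep the relevant transcripts short, we use a hierarchy of data blocks, each correcting the previous one. Such hierarchies were introduced to classical adaptive data analysis by Gribelyuk et al. [17]. Our version, in Appendix D, uses perceptron updates and no privacy noise.

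## V. Outlook

Entanglement with the samples can cause errors that no classical knowledge of their preparation would cause. Several questions remain open. In every class studied here, direct measurement is optimal for one query, up to a logarithm. Is this true for every class? Can the logarithm in Theorem 5 be removed? Our lower bounds use an analyst who knows $\rho$, and it would be useful to know how much survives without that knowledge. Finally, Theorem 4 uses the uniform POVM, and we do not claim an efficient implementation.

## Appendix A: Preliminaries

Logarithms are natural. The letters $C,c$ denote positive absolute constants that may change between lines. We write $X^{(i)}$ for $X$ acting on copy $i$, and $F_{ij}$ for the swap of copies $i$ and $j$.

### 1. Steering

Purifications differ by an isometry on the environment, so we use $|\Psi_\rho\rangle=\sum_x\sqrt\rho\,|x\rangle\otimes|x\rangle$. Measuring $m$ environments with the transposed POVM $\{E_y^{\mathsf T}\}$ leaves the systems in the unnormalized states
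$$p_y\omega_y=\sqrt\rho^{\,\otimes m}E_y\sqrt\rho^{\,\otimes m}.\tag{A1}$$
Any record $y$ obtained without touching these $m$ systems defines an *ensemble*, meaning that $\sum_yp_y\omega_y=\rho^{\otimes m}$. Sums over records may be integrals.

For a state $\omega$ of $m$ systems, let $\bar\omega$ be the average of its one-system marginals. For a class $\mathcal A$ of observables, define
$$\|X\|_{\mathcal A}=\sup_{O\in\mathcal A}|\operatorname{tr}(OX)|,\qquad \Delta_m(\mathcal A)^2=\sup\ \mathbb E_y\|\bar\omega_y-\rho\|_{\mathcal A}^2 .$$
The second supremum is over all $\rho$ and all ensembles of $\rho^{\otimes m}$.

### 2. Schur–Weyl duality

We use the following standard facts [13, 18]. There is a decomposition $(\mathbb C^d)^{\otimes m}=\bigoplus_\lambda\mathsf W_\lambda\otimes\mathsf S_\lambda$ over Young diagrams with $m$ boxes and $\ell(\lambda)\le d$ rows. In it, $g^{\otimes m}=\bigoplus_\lambda\pi_\lambda(g)\otimes I$, with each $\pi_\lambda$ irreducible. We write $\mathbb E_\omega$ and $\Pr_\omega$ for the law of $\lambda$ measured on a state $\omega$.

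**(S1)** The highest-weight vector $v_\lambda\in\mathsf W_\lambda$ is an eigenvector of $\pi_\lambda(g)$ for every upper triangular $g$. Moreover, $v_\lambda\otimes\mathsf S_\lambda\subseteq\operatorname{span}(e_1,\dots,e_{\ell(\lambda)})^{\otimes m}$. Hence $\pi_\lambda(g)v_\lambda$ depends only on the first $\ell(\lambda)$ columns of $g$.

**(S2)** If $H$ is Hermitian with eigenvalues $h_1\ge\dots\ge h_d$, the largest eigenvalue of $\sum_iH^{(i)}$ on block $\lambda$ is $\sum_x\lambda_xh_x$.

**(S3)** The sum $\sum_{i\ne j}F_{ij}$ over ordered pairs acts on block $\lambda$ as $\|\lambda\|_2^2-\|\lambda'\|_2^2$. Here $\lambda'$ is the transposed diagram.

**(S4)** Under $\rho^{\otimes m}$, the diagram is distributed as the RSK shape of a word of $m$ independent letters drawn from the spectrum of $\rho$. Its longest strictly decreasing subsequence has length $\ell(\lambda)$, and its longest weakly increasing subsequence has length $\lambda_1$.

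Any $s$ given letters are strictly decreasing with probability at most $1/s!$. Thus, for integers $s\ge5\sqrt m$,
$$\Pr_{\rho^{\otimes m}}[\ell\ge s]\le\binom ms\frac1{s!}\le\Big(\frac{e^2m}{s^2}\Big)^s\le e^{-s}.\tag{A2}$$
In particular, $\mathbb E_{\rho^{\otimes m}}\ell\le\min\{d,6\sqrt m\}$.

### 3. Counting and concentration

**Lemma 1.** *At most $(emq)^q$ sequences in $[m]^{2q}$ have no value occurring exactly once.*

*Proof.* Such a sequence takes at most $q$ values. If $q\le m$, there are at most $\binom mq q^{2q}\le(emq)^q$ of them. If $q>m$, use $m^{2q}\le(mq)^q$. ∎

We also use two known inequalities.

**(C1)** [19] Let $d\ge3$, and let $f$ be $K$-Lipschitz on $U(d)$ in Frobenius norm. Under Haar measure, $\Pr[f\ge\mathbb Ef+x]\le e^{-cdx^2/K^2}$.

**(C2)** [20, 21] Let $X_1,\dots,X_N$ be martingale differences of norm at most 2. In a Hilbert space, $\Pr[\|\frac1N\sum_iX_i\|\ge x]\le2e^{-cNx^2}$. For Hermitian $n\times n$ matrices with the operator norm, the bound is $2ne^{-cNx^2}$.

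## Appendix B: Lower Bounds

One fixed query already requires $\Omega(\epsilon^{-2})$ samples, by the usual bound for estimating the bias of a coin. We may therefore assume that the dimensions and families below are larger than any fixed constant.

### 1. The decoy argument

Let $\mathcal V$ be a finite set of traceless Hermitian unitaries on $\mathbb C^d$ with $\operatorname{tr}(VV')\le d/2$ for distinct $V,V'\in\mathcal V$. Set
$$a=5\epsilon\le\tfrac12,\qquad \rho_V=(I+aV)/d .$$
The relative entropy satisfies $D(\rho_V\|I/d)\le\log(d\operatorname{tr}\rho_V^2)\le a^2$.

**Lemma 2.** *Suppose that, for each $V\in\mathcal V$, a $t$-copy analyst for $\rho_V$ can obtain a record $Z$ such that the conditional state of the $N$ systems depends only on $Z$, and not on $V$. If some mechanism answers one query from $\mathcal V$ $(\epsilon,1/3)$-accurately against $t$-copy analysts, then for uniform $V$,*
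$$I(V;Z)\ge\tfrac13\log|\mathcal V|-\log2 .$$

*Proof.* Consider two analysts, both of which obtain $Z$. The first queries $V$. The second queries a fresh draw $V'$ from the posterior distribution of $V$ given $Z$. The pairs $(V,Z)$ and $(V',Z)$ have the same law, and $Z$ determines the mechanism's state. The answer $\hat o$ therefore has the same law in both experiments.

For the first analyst, the true value is $5\epsilon$, so $\Pr[\hat o\ge4\epsilon]\ge2/3$. For the second, the true value is at most $5\epsilon/2$ unless $V'=V$. Hence $\Pr[\hat o\ge4\epsilon]\le1/3+\Pr[V'=V]$. It follows that $\Pr[V'=V]\ge1/3$, and Fano's inequality gives the claim. ∎

### 2. A classical record of a quantum sample

**Lemma 3.** *By measuring the environments of $s$ copies of $\rho_V$, the analyst can obtain a record $Z$ that alone determines the state of those copies. Its law $Q_V$ satisfies*
$$D(Q_V\|P_0)\le2a^2s+12a^2d\sqrt s$$
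*for a distribution $P_0$ independent of $V$.*

*Proof.* **The measurement.** Let $\Omega_\lambda$ be the $U(d)$-orbit of the ray through $v_\lambda$, and let $\mu_\lambda$ be its invariant probability measure. By the QR decomposition and (S1), every invertible $g$ maps $\Omega_\lambda$ bijectively to itself. We denote this action by $\xi\mapsto g\xi$. By Schur's lemma,
$$E(\lambda,\mathrm d\xi)=\dim(\mathsf W_\lambda)\,|\xi\rangle\langle\xi|\otimes I_{\mathsf S_\lambda}\ \mu_\lambda(\mathrm d\xi)$$
is a POVM. This is Keyl's measurement.

The analyst measures its transpose and records $Z=(\lambda,g\xi)$, where $g=\sqrt{I+aV}$. By (A1), the systems are left in the state
$$|g\xi\rangle\langle g\xi|\otimes I_{\mathsf S_\lambda}/\dim\mathsf S_\lambda,$$
where $|g\xi\rangle$ is normalized. This state depends only on $Z$.

**Change of variables.** Let $P_V$ be the law of $(\lambda,\xi)$, which is the outcome law of $E$ on $\rho_V^{\otimes s}$. Let $P_0$ be the outcome law on $(I/d)^{\otimes s}$. Under $P_0$, the conditional law of $\xi$ is $\mu_\lambda$. Data processing gives $D(P_V\|P_0)\le a^2s$.

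Let $h_\lambda$ be the density of the pushforward $g_*\mu_\lambda$ with respect to $\mu_\lambda$. Since $g$ acts bijectively,
$$D(Q_V\|P_0)=D(P_V\|P_0)+\mathbb E_{P_V}\log h_\lambda(g\xi).$$
For each $\lambda$, the Donsker–Varadhan inequality gives
$$\mathbb E_{P_V}[\log h_\lambda(g\xi)\mid\lambda]\le D\big(P_V(\cdot\mid\lambda)\,\|\,\mu_\lambda\big)+\log\int h_\lambda(g\xi)\,\mu_\lambda(\mathrm d\xi).$$
The last integral equals $\int h_\lambda^2\,\mathrm d\mu_\lambda$. Averaging over $\lambda$ and using the chain rule, we obtain
$$D(Q_V\|P_0)\le2a^2s+\mathbb E_{P_V}\log\int h_\lambda^2\,\mathrm d\mu_\lambda.\tag{B1}$$

**Gaussian comparison.** Let $G$ be a $d\times d$ matrix of independent standard complex Gaussians. By unitary invariance, the ray through $\pi_\lambda(G)v_\lambda$ has law $\mu_\lambda$. Replacing $G$ by $gG$ gives the law $g_*\mu_\lambda$. By (S1), only the first $\ell(\lambda)$ columns matter.

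Those columns have covariance $I$ in one case and $I+aV$ in the other. For the scalar complex Gaussian density $\varphi_x$ of variance $x=1\pm a$,
$$\int\frac{\varphi_x^2}{\varphi_1}=\frac1{x(2-x)}=\frac1{1-a^2}.$$
Data processing for the $\chi^2$-divergence now shows that $h_\lambda$ exists and that
$$\int h_\lambda^2\,\mathrm d\mu_\lambda\le(1-a^2)^{-d\,\ell(\lambda)}\le e^{2a^2d\,\ell(\lambda)}.$$
Substituting in (B1) and using $\mathbb E\ell\le6\sqrt s$ completes the proof. ∎

### 3. Consequences

**Arbitrary observables.** By restricting to a subspace, we may assume that $d$ is even. Take $\mathcal V$ to be a maximal set with the properties in Appendix B.1. For traceless Hermitian unitaries $V,V_0$, the function $U\mapsto\operatorname{tr}(VUV_0U^\dagger)$ has mean zero and is $2\sqrt d$-Lipschitz. By (C1), it exceeds $d/2$ with probability at most $e^{-cd^2}$. By maximality, these events cover $U(d)$ as $V$ ranges over $\mathcal V$. Hence $\log|\mathcal V|\ge cd^2$.

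Apply Lemma 3 to blocks of size $s=\min\{t,d^2\}$, with a possibly smaller last block. The records are independent given $V$. Since $s\le d\sqrt s$, each has relative entropy at most $14a^2d\sqrt s$. Therefore
$$I(V;Z)\le14a^2d\sqrt s\,\Big(\frac Ns+1\Big)\le14a^2\Big(\frac{dN}{\sqrt s}+d^2\Big).$$
Lemma 2 requires $I(V;Z)\ge cd^2$. For sufficiently small $\epsilon_0$, this gives
$$N=\Omega\big(d\min\{d,\sqrt t\}/\epsilon^2\big).\tag{B2}$$

**Subspaces.** Applying (B2) to $k$ fixed qubits gives $N_\infty=\Omega(4^k/\epsilon^2)$. Applying it to an $R$-dimensional subspace gives both low-rank lower bounds in Theorem 5.

The Frobenius ball contains $O/\sqrt r$ for every observable $O$ on an $r$-dimensional subspace. Take $r=\min\{d,\lfloor\epsilon_0^2/\epsilon^2\rfloor\}$ and apply (B2) at accuracy $\epsilon\sqrt r$. This gives $N_t=\Omega(\min\{r,\sqrt t\}/\epsilon^2)$, the lower bound in Theorem 3.

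Likewise, a unitarily invariant ball contains $O/\phi(r)$. For $r=\min\{d,\lceil\sqrt N\rceil\}$, (B2) forces error $\Omega(r/\sqrt N)$ on $O$. This gives the last lower bound in Theorem 5.

**Diagonal families.** If all members of $\mathcal V$ are diagonal, the analyst can measure each environment in the computational basis. The record determines the samples, and $I(V;Z)\le Na^2$. Lemma 2 gives $N_1=\Omega(\log|\mathcal V|/\epsilon^2)$.

We apply this to three orthogonal families: all nontrivial products of Pauli $Z$ operators, the products of weight $k$, and $S_{e_1},\dots,S_{e_n}$. They give the terms $n$, $\kappa$, and $\log n$ in Theorems 1 and 2.

### 4. Fermionic observables

It remains to prove $N_\infty=\Omega(n/\epsilon^2)$ for single-mode observables. The attack follows the cheating strategy for quantum bit commitment [22].

Let $d=2^n$, $a=3\epsilon$, and $\rho_u=(I+aS_u)/d$. Set $\sigma=\mathbb E_u\rho_u^{\otimes N}$ for a Haar-random unit vector $u$. Wick's rule gives $\operatorname{tr}(S_uS_v)/d=|\langle u,v\rangle|^2$. Also, $\mathbb E|\langle u,v\rangle|^{2j}\le j!/n^j$. If $Na^2\le n/20$, then
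$$d^N\operatorname{tr}\sigma^2=\mathbb E\big(1+a^2|\langle u,v\rangle|^2\big)^N\le\sum_{j\ge0}(Na^2/n)^j\le\frac{20}{19}.$$
Let $X$ be a uniformly random eigenvalue of $d^N\sigma$, so that $\mathbb EX=1$. The purifications of Appendix A.1 satisfy
$$\big\|\Psi_\sigma-\Psi_{I/d}^{\otimes N}\big\|^2=\mathbb E(\sqrt X-1)^2\le\mathbb E(X-1)^2\le\tfrac1{19}.$$

Compare two experiments. In the first, the state is $\rho_u$ for a random $u$, and the analyst queries $S_u$. In the second, the state is $I/d$. The analyst measures the transpose of the POVM $\sigma^{-1/2}\rho_u^{\otimes N}\sigma^{-1/2}\,\mathrm du$ and queries $S_u$ for the outcome $u$.

Applied to $\Psi_\sigma$, this measurement would reproduce the first experiment exactly. The mechanism's views in the two experiments are therefore within trace distance $19^{-1/2}<1/3$. The true values are $3\epsilon$ and $0$, so no mechanism succeeds with probability $2/3$ in both. ∎

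## Appendix C: Upper Bounds for One Query

### 1. How far steering moves a marginal

Define the centered swap and its average by
$$\tilde F_{ij}=F_{ij}-\rho^{(i)}-\rho^{(j)}+\operatorname{tr}(\rho^2)I,\qquad \Sigma=\frac1{m^2}\sum_{i\ne j}\tilde F_{ij}.$$
Then $\|\tilde F_{ij}\|_\infty\le4$ and $\operatorname{tr}_i(\rho^{(i)}\tilde F_{ij})=0$. In particular, $\operatorname{tr}(\rho^{\otimes m}\Sigma)=0$.

**Lemma 4.** *Every state $\omega$ of $m$ systems satisfies*
$$\|\bar\omega-\rho\|_F^2\le\operatorname{tr}(\omega\Sigma)+\frac{\mathbb E_\omega\ell+1}m .$$

*Proof.* We first bound the marginal by the Young diagram, as in [15]. By (S2) with $H=\bar\omega$ and Cauchy–Schwarz,
$$m\|\bar\omega\|_F^2=\operatorname{tr}\Big(\omega\sum_i\bar\omega^{(i)}\Big)\le\|\bar\omega\|_F\big(\mathbb E_\omega\|\lambda\|_2^2\big)^{1/2}.$$
Thus $m^2\|\bar\omega\|_F^2\le\mathbb E_\omega\|\lambda\|_2^2$. Now use (S3) and $\|\lambda'\|_2^2\le m\,\ell(\lambda)$. With $x=2\operatorname{tr}(\bar\omega\rho)-\operatorname{tr}\rho^2$, we obtain
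$$\|\bar\omega\|_F^2\le\operatorname{tr}(\omega\Sigma)+\Big(1-\frac1m\Big)x+\frac{\mathbb E_\omega\ell}m .$$
The claim follows because $\|\bar\omega-\rho\|_F^2=\|\bar\omega\|_F^2-x$ and $x\ge-1$. ∎

**Proposition 1 (Frobenius norm).** *Every ensemble of $\rho^{\otimes m}$ satisfies*
$$\mathbb E\|\bar\omega_y-\rho\|_F^2\le7\min\{d,\sqrt m\}/m.\tag{C3}$$
*If an event $\mathcal E$ determined by $y$ has probability $\beta>0$, then*
$$\mathbb E\big[\|\bar\omega_y-\rho\|_F^2\mid\mathcal E\big]\le C\Big(\frac1{\sqrt m}+\frac{\log(e/\beta)}m\Big).\tag{C4}$$

*Proof.* The bound in Lemma 4 is affine in $\omega$. Averaging it and using (A2) gives (C3).

For (C4), we evaluate that bound at $\omega=\mathbb E[\omega_y\mid\mathcal E]\preceq\rho^{\otimes m}/\beta$. By (A2), $\Pr_\omega[\ell\ge s]\le e^{-s}/\beta$ for $s\ge5\sqrt m$. Hence $\mathbb E_\omega\ell\le5\sqrt m+\log(1/\beta)+2$.

Next expand $\operatorname{tr}(\rho^{\otimes m}\Sigma^q)$. A term vanishes whenever some index occurs exactly once, because we can trace out that system. Every other term is at most $4^qm^{-2q}$ in absolute value. For even $q$, Lemma 1 gives
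$$\operatorname{tr}(\omega\Sigma)\le\big(\beta^{-1}\operatorname{tr}(\rho^{\otimes m}\Sigma^q)\big)^{1/q}\le\beta^{-1/q}\,\frac{4eq}m .$$
Take $q=2\lceil\log(e/\beta)\rceil$. ∎

**Proposition 2 (Operator norm).** *Every ensemble of $\rho^{\otimes m}$ satisfies $\mathbb E\|\bar\omega_y-\rho\|_\infty^2\le C\log(2m)/m$.*

*Proof.* Let $P$ project onto the eigenvalues of $\rho$ larger than $m^{-1/2}$, so that $\operatorname{tr}P\le\sqrt m$. For $D_y=\bar\omega_y-\rho$,
$$\|D_y\|_\infty\le2\|D_yP\|_\infty+\|P^\perp\bar\omega_yP^\perp\|_\infty+m^{-1/2}.$$

**Large eigenvalues.** Add an auxiliary system $0$ and set $J=\frac1m\sum_i(F_{0i}-\rho^{(0)})$. The unital completely positive map $X\mapsto\operatorname{tr}_{1,\dots,m}[(I\otimes\omega_y)X]$ sends $J$ to $D_y$. For a unit vector $u$ in the range of $P$, the Kadison–Schwarz and Jensen inequalities give
$$\|D_yu\|^{2q}\le\big(\operatorname{tr}[(|u\rangle\langle u|\otimes\omega_y)J^2]\big)^q\le\operatorname{tr}[(P\otimes\omega_y)J^{2q}].$$
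Average over $y$ and expand $J^{2q}$. Terms with an index occurring once again vanish, so Lemma 1 gives
$$\mathbb E\|D_yP\|_\infty^{2q}\le\sqrt m\,(4eq/m)^q.$$
Taking $q=\lceil\log2m\rceil$ yields $\mathbb E\|D_yP\|_\infty^2\le C\log(2m)/m$.

**Small eigenvalues.** Measure $\{P,P^\perp\}$ on each system, and then measure the Young diagram $\lambda$ of the systems found in $P^\perp$. For a unit vector $u$ in the range of $P^\perp$, the operator $\sum_i|u\rangle\langle u|^{(i)}$ commutes with these measurements. By (S2), it is at most $\lambda_1$ on each outcome space. Therefore
$$m^2\,\mathbb E\|P^\perp\bar\omega_yP^\perp\|_\infty^2\le\mathbb E_{\rho^{\otimes m}}\lambda_1^2 .$$

By (S4), $\lambda_1$ is the length of the longest weakly increasing subsequence made of letters with probabilities $p_x\le m^{-1/2}$. The probability that $s$ given positions form such a subsequence is the coefficient of $z^s$ in $\prod_x(1-zp_x)^{-1}$, where the product is over those letters. At $z=\sqrt m/2$, this product is at most $e^{\sqrt m}$. For $s\ge2e^2\sqrt m$, we conclude that
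$$\Pr[\lambda_1\ge s]\le\binom ms(2/\sqrt m)^se^{\sqrt m}\le e^{\sqrt m-s}.$$
Hence $\mathbb E\lambda_1^2\le Cm$. ∎

**Proposition 3 (Finite classes).** *For a finite class $\mathcal A$, we have $\Delta_m(\mathcal A)^2\le C\log(2|\mathcal A|)/m$.*

*Proof.* Let $J_O=\frac1m\sum_i(O^{(i)}-\operatorname{tr}(O\rho)I)$. Jensen's inequality gives $\|\bar\omega_y-\rho\|_{\mathcal A}^{2q}\le\sum_O\operatorname{tr}(\omega_yJ_O^{2q})$. By Lemma 1, its average is at most $|\mathcal A|(4eq/m)^q$. Take $q=\lceil\log2|\mathcal A|\rceil$. ∎

### 2. From marginals to measurement outcomes

A steered state may be entangled, so its marginal does not directly control the fluctuations of an empirical mean. We handle this with a random split, in the spirit of [7].

Let $z_1,\dots,z_m$ be random variables, with $m$ even. Pair consecutive indices. Using independent fair coins, assign one index of each pair to the first half and the other to the second. Write $z',z''$ for the means of the two halves. Then
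$$\bar z=\frac{z'+z''}2,\qquad \zeta:=z'-z''=\frac2m\sum_{i\le m/2}s_i(z_{2i}-z_{2i-1}),\tag{C5}$$
where the $s_i$ are independent uniform signs.

**Lemma 5.** *Let $m\ge2$, and let the record of an ensemble determine $O\in\mathcal A$. Measure $O$ on all $m$ systems. The mean outcome estimates $\operatorname{tr}(O\rho)$ with root-mean-square error at most $\Delta_{\lfloor m/2\rfloor}(\mathcal A)+C/\sqrt m$.*

*Proof.* Discarding one outcome changes the mean by $O(1/m)$, so assume that $m$ is even. Let $z_i$ be outcome $i$ minus $\operatorname{tr}(O\rho)$. By (C5), $\mathbb E\zeta^2\le8/m$.

Let $w$ consist of the original record, the split, and the outcomes in the second half. This enlarged record defines an ensemble of $\rho^{\otimes m/2}$ on the first half. Hence $\mathbb E[z'\mid w]=\operatorname{tr}(O(\bar\omega_w-\rho))$ has root mean square at most $\Delta_{m/2}(\mathcal A)$. Since $w$ determines $z''$,
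$$\bar z=\mathbb E[z'\mid w]-\mathbb E[\zeta\mid w]+\zeta/2 .$$
The triangle inequality in $L^2$ completes the proof. ∎

### 3. Upper bounds in Theorems 1, 2, 3, and 5

In every case, the mechanism measures the query on each sample and reports the mean. Mean squared error at most $\epsilon^2/3$ suffices for $(\epsilon,1/3)$-accuracy.

**Frobenius norm.** Let a $t$-copy analyst use blocks of sizes $s_b$, and set $\tau=\min\{d,\sqrt t,\sqrt N\}$. Given the full record, the samples are in a product state $\bigotimes_b\omega_b$. The matrices $\bar\omega_b-\rho$ are martingale differences. By (C3), the squared conditional bias has expectation at most
$$\mathbb E\Big\|\sum_b\frac{s_b}N(\bar\omega_b-\rho)\Big\|_F^2\le\sum_b\frac{s_b^2}{N^2}\cdot\frac{7\tau}{s_b}=\frac{7\tau}N .$$

The full record also defines an ensemble on each individual block. By Lemma 5 and (C3), the mean of block $b$ has expected conditional variance at most $C\tau/s_b$. This is trivial when $s_b=1$. The block means are conditionally independent, so the total mean squared error is at most $C\tau/N$. This proves Theorem 3.

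By rescaling, the mean squared error is at most $CB\tau/N$ when $\operatorname{tr}(O^2)\le B$. Taking $B=d$ proves the first part of Theorem 1. Taking $B=R$ and $t=1$ gives $N_1=O(R/\epsilon^2)$ in Theorem 5.

**Local, Pauli, and fermionic observables with $t=\infty$.** In each case there is a finite class $\mathcal N$ with $\|X\|_{\mathcal A}\le2\|X\|_{\mathcal N}$ for all Hermitian $X$.

- For local observables, take a $1/2$-net on each set of $k$ qubits. Then $|\mathcal N|\le\binom nk5^{4^k}$.
- For Pauli observables, take the class itself, of size $4^n$.
- For fermions, write $\operatorname{tr}(S_uX)=\langle u,\Gamma(X)u\rangle$, where $\Gamma$ is linear and takes values in Hermitian $n\times n$ matrices. A $1/4$-net of orbitals suffices, and $|\mathcal N|\le9^{2n}$.

Proposition 3 and Lemma 5 give the stated bounds.

**Local and fermionic observables with $t=1$.** Given the record, the samples are in a product state $\bigotimes_i\omega_i$, so the conditional variance is at most $1/N$. The matrices $\omega_i-\rho$ are martingale differences.

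For local observables, apply the Hilbert-space part of (C2) to each $k$-qubit marginal at threshold $2^{-k/2}\epsilon/2$. A union bound gives $N_1=O(2^k\kappa/\epsilon^2)$. For fermions, apply the matrix part to $\Gamma(\omega_i-\rho)$, whose norm is at most 2. This gives $N_1=O(\log n/\epsilon^2)$.

**Low rank and other norms.** For rank at most $R$, we have $\|X\|_{\mathcal A}\le R\|X\|_\infty$. Proposition 2 and Lemma 5 give error $O(R\sqrt{\log(N)/N})$, as required.

Now let $O$ lie in a unitarily invariant unit ball, with singular values $o_1\ge o_2\ge\cdots$. Discarding all but the first $r$ and averaging over their permutations cannot increase the norm. Hence $\sum_{i\le r}o_i\le r/\phi(r)$ and $o_r\le1/\phi(r)$. For a difference of states $X$, von Neumann's trace inequality gives
$$|\operatorname{tr}(OX)|\le\frac{r\|X\|_\infty+2\cdot\mathbf 1[r<d]}{\phi(r)} .$$
Take $r=\min\{d,\lceil\sqrt N\rceil\}$ and apply Proposition 2 and Lemma 5. The additional term $C/\sqrt N$ is absorbed because $\phi(r)\le r$. ∎

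## Appendix D: Many Bounded-Frobenius-Norm Observables

### 1. Concentration of classical shadows under steering

Measure $m$ copies, with $m$ even, using the uniform POVM $\{d\,|v\rangle\langle v|\,\mathrm dv\}$. Let $Y$ be the mean of the snapshots $\hat\rho_i=(d+1)|v_i\rangle\langle v_i|-I$. Each snapshot is an unbiased estimate of the state being measured [2, 3].

**Lemma 6.** *Let a Hermitian matrix $A$ with $\|A\|_F\le1$ be produced by any procedure that uses neither these $m$ systems nor their outcomes. The procedure may measure their environments. There is an absolute constant $C_1$ such that, for $b\ge1$,*
$$\Pr\big[|\operatorname{tr}(A(Y-\rho))|>\varepsilon_m(b)\big]\le e^{-b},\qquad \varepsilon_m(b)=C_1\Big(m^{-1/4}+\sqrt{b/m}+b/m\Big).$$

*Proof.* **Moments.** Let $A_0$ be the traceless part of $A$, and set $f(v)=(d+1)\langle v|A_0|v\rangle$. For any measured state $\sigma$, the Haar moment formula gives
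$$\mathbb E_\sigma f^j=\frac{d(d+1)^j}{d(d+1)\cdots(d+j)}\sum_{\pi\in S_{j+1}}\operatorname{tr}\big[\pi\,(\sigma\otimes A_0^{\otimes j})\big].$$
Each cycle contributes a factor of modulus at most one, since $\operatorname{tr}A_0=0$ and $\|A_0\|_F\le1$. Thus $|\mathbb E_\sigma f^j|\le(j+1)!$. For $|\theta|\le1/4$, the positive operator $T=d\int\cosh(2\theta f(v))\,|v\rangle\langle v|\,\mathrm dv$ therefore satisfies
$$\|T\|_\infty\le\sum_{j\ge0}(2j+1)(2\theta)^{2j}\le e^{16\theta^2}.$$

**The two halves agree.** Apply the split (C5) to $z_i=\operatorname{tr}(A(\hat\rho_i-\rho))$, noting that $z_i-z_j=f(v_i)-f(v_j)$. Average over the signs and use $\cosh(x-y)\le\cosh(2x)\cosh(2y)$. Whatever the state $\omega_A$ of the systems given $A$,
$$\mathbb E[e^{\theta m\zeta/2}\mid A]\le\operatorname{tr}(\omega_AT^{\otimes m})\le e^{16m\theta^2}.$$
Let $\mathcal E$ be any event of probability $\beta>0$, and put $b'=\log(e/\beta)$. Jensen's inequality with $\theta=\min\{1/4,\sqrt{b'/m}\}$ gives
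$$\mathbb E\big[|\zeta|\mid\mathcal E\big]\le C\big(\sqrt{b'/m}+b'/m\big).\tag{D1}$$

**Neither half is biased.** Take $\mathcal E=\{z''>x\}$. This event is determined by a record obtained without touching the first half. By (C4) and Cauchy–Schwarz,
$$\mathbb E[z'\mid\mathcal E]\le C\big(m^{-1/4}+\sqrt{b'/m}\big).$$
Since $z''=z'-\zeta$, (D1) implies that $x\le C(m^{-1/4}+\sqrt{b'/m}+b'/m)$.

For $x=\varepsilon_m(b)$ and sufficiently large $C_1$, this forces $\beta\le e^{-b}/4$. The same argument applies to $-z''$, $z'$, and $-z'$. A union bound finishes the proof. ∎

### 2. The mechanism

Set
$$\eta=\frac\epsilon{L+1},\qquad K=(4/\eta^2)^{1/L},\qquad \Lambda=\log(8ML/\delta).$$
Let $m$ be the least even integer exceeding $C_2(\eta^{-4}+K\Lambda\eta^{-2})$. For a sufficiently large absolute constant $C_2$,
$$\varepsilon_m(4K\Lambda x)\le\tfrac12\eta\sqrt x\qquad\text{for all }1\le x\le4/\eta^2.\tag{D2}$$

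> **Algorithm 1.** Measure $L$ blocks of $m$ samples, obtaining mean snapshots $Y_1,\dots,Y_L$. Set $Y_0=0$ and $H_1=\dots=H_L=0$.
>
> On receiving a query $O$:
>
> 1. Process the levels $j=1,\dots,L$ in order. While $\operatorname{tr}(O(Y_j-Y_{j-1}-H_j))$ exceeds $\eta$ in absolute value, add $\pm\eta O$ to $H_j$, using the sign of that trace.
> 2. Answer $\sum_j\operatorname{tr}(OH_j)$.

Since $K\le16\epsilon^{-2/L}$, the number of samples $Lm$ is as stated in Theorem 4.

*Proof of Theorem 4.* Let $u_j$ be the current number of updates at level $j$, with $u_{L+1}=0$. Write $\hat H_j=H_j/\|H_j\|_F$, or $\hat H_j=0$ if $H_j=0$.

**Progress.** Each update at level $j$ increases
$$\operatorname{tr}(H_j(Y_j-Y_{j-1}))-\tfrac12\|H_j\|_F^2$$
by at least $\eta^2/2$. This quantity starts at zero and is bounded above, so every loop terminates. If $u_j\ge1$, then $H_j\ne0$, and the arithmetic–geometric mean inequality gives
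$$\eta\sqrt{u_j}\le\operatorname{tr}\big(\hat H_j(Y_j-Y_{j-1})\big).\tag{D3}$$

**Information released about one block.** We claim that, with probability at least $1-\delta$, the following holds for every $j$ at every moment:
$$|\operatorname{tr}(A(Y_j-\rho))|\le\varepsilon_m\big((u_j+u_{j+1}+1)\Lambda\big).\tag{D4}$$
Here $A$ is the current query, $\hat H_j$, or $\hat H_{j+1}$, with $\hat H_{L+1}=0$.

Fix $j$. The matrix $Y_j$ is used only at levels $j$ and $j+1$. Record the updates at these levels in a chronological *log* of triples (round, level, sign). There are at most $(4M)^v$ possible logs of length $v$.

For each possible log, consider a simulated interaction in which these two levels make exactly the listed updates. The analyst and the other levels behave as usual. This simulation never uses block $j$. Lemma 6, with $b=(v+1)\Lambda$, therefore applies to each of its $M$ queries and to its final $\hat H_j$ and $\hat H_{j+1}$.

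Condition on all the mechanism's measurement outcomes. The real and simulated interactions start with the same state of the analyst. They can be coupled to coincide until their first different update decision. If the real log equals the given log at some moment, no such difference has yet occurred. The matrices in (D4) are then among the $M+2$ matrices of the simulation. Thus (D4) fails with probability at most
$$L\sum_{v\ge0}(4M)^v(M+2)\,e^{-(v+1)\Lambda}\le\delta .$$

**Updates become rarer at each level.** Assume (D4), and set $B_j=K^{L+1-j}$. Thus $B_1=4/\eta^2$ and $B_L=K\ge1$. We show that $u_j\le B_j$ throughout the interaction.

Otherwise, consider the first update after which some $u_j>B_j$. At that moment $u_j\le B_j+1$, and every other level obeys its bound. Hence $u_j+u_{j+1}+1\le4KB_j$. If $j\ge2$, then also $u_{j-1}+u_j+1\le4KB_j$.

For $j\ge2$, combining (D2)–(D4) gives
$$\eta\sqrt{u_j}\le|\operatorname{tr}(\hat H_j(Y_j-\rho))|+|\operatorname{tr}(\hat H_j(Y_{j-1}-\rho))|\le\eta\sqrt{B_j}.$$
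For $j=1$, the second term equals $|\operatorname{tr}(\hat H_1\rho)|\le1=\frac12\eta\sqrt{B_1}$, and the same inequality holds. Both cases contradict $u_j>B_j$.

**Accuracy.** When the loops finish, the sum over levels telescopes, so the answer is within $L\eta$ of $\operatorname{tr}(OY_L)$. Since $u_L+1\le4K$, (D2) and (D4) give $|\operatorname{tr}(O(Y_L-\rho))|\le\eta/2$. Every answer therefore has error at most $\epsilon$. ∎

### 3. Optimality

Theorem 3 shows that the term $\epsilon^{-4}$ is necessary when $d\ge\epsilon^{-2}$.

The term $\epsilon^{-2}\log M$ is necessary even for fixed queries, when $d\ge\log M$. We may assume that $M$ is large, and we set $r=\lfloor\frac15\log M\rfloor$. A $1/4$-net of the unit sphere in $\mathbb C^r$ has at most $9^{2r}\le M$ points. Predicting the corresponding rank-one projectors determines a pure state to trace distance $O(\epsilon)$. Such tomography requires $\Omega(r/\epsilon^2)$ samples at constant success probability [23].
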